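\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}_{\mathcal{I}}}
\newcommand{\lin}{\mathbin{\text{---}}}
\DeclareMathOperator{\pa}{pa}

\title{A Short Proof of the Characterization of\\
Interventional Markov Equivalence Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Directed acyclic graphs (DAGs) that cannot be told apart by a given collection of intervention experiments are summarized by their interventional essential graph. Hauser and B\"uhlmann characterized these graphs by five conditions, extending a theorem of Andersson, Madigan and Perlman. We give a short proof of this characterization for every conservative family of targets. The main step is an induction on the number of vertices: a new sink either has only strongly protected incoming arrows, or joins a chain component along a clique and inherits the protection of its remaining arrows from that component. We also prove the underlying criterion for interventional Markov equivalence directly from the definition. No result on Markov equivalence is assumed, not even in the observational case.
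\end{abstract}

\section{Introduction}

A causal DAG is in general not determined by the distributions it generates. Intervention experiments narrow down the candidates, but may still leave several. What can be learned is recorded in the \emph{interventional essential graph}, in which an edge is directed when all remaining candidates agree on its direction. The main structural theorem of \citet[Theorem~18]{HB} says which graphs arise in this way.

The laborious half of that theorem is necessity. The essential graph is a union over a whole equivalence class, and it is not apparent why such a union should be a chain graph, or why each of its arrows should have a local reason for being there. Our proof never analyzes this union. Given a DAG, we build a graph satisfying the five conditions, one vertex at a time. The easy half of the theorem, sufficiency, then identifies the result as the essential graph.

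Section~\ref{sec:model} introduces the model, two lemmas on arrows, and the graphical criterion for equivalence. Section~\ref{sec:essential} obtains the characterization (Theorem~\ref{thm:main}) from the same two lemmas. Graph terminology is collected in Appendix~\ref{app:graphs}, and the proofs are in Appendix~\ref{app:proofs}.

\subsection{Related Work}

For observational data, the equivalence criterion is due to \citet{VP} and the characterization of essential graphs to \citet{AMP}. \citet{HB} extend both to interventions. For the characterization, they enlarge the essential graph to an auxiliary chain graph, import five facts from \citet{AMP}, prove a sixth by a case analysis of shortest cycles, and deduce that the two graphs coincide. Two arrow reversal arguments, again drawing on \citet{AMP}, then give protection and strong protection. All of these steps are replaced here by the induction for Proposition~\ref{prop:existence}.

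There are other routes to the observational essential graph. \citet{Meek} closes a pattern under orientation rules. He shows, by a case analysis over the rules, that $a\to b\lin c$ forces $a\to c$. \citet{Chick} labels edges as compelled or reversible along a topological ordering. His correctness proof uses a similar lemma on triangles, derived from his theorem on covered edge reversals. \citet{Stu} identifies the essential graph as the largest equivalent chain graph without flags, and reaches it by ``legal merging'' of components. Our induction needs neither a separate triangle lemma for essential graphs nor a theory of equivalent chain graphs, and it delivers all five conditions together. In the interventional setting, \citet{YKU} prove an equivalence criterion for general interventions through d-separation in an augmented DAG.

Several ideas below come from this literature. The insertion of a sink is a legal merging in the sense of \citet{Stu} in which the lower component is a single vertex. Viewed as an algorithm, it is close to the labeling procedure of \citet{Chick}. The extremal arrow in the proof of Lemma~\ref{lem:reversal} is the one chosen by Chickering's procedure Find-Edge, used here for graphs that may have lines. Proving an invariance by one covered reversal at a time is also his method. The reasons why the four protecting configurations fix an arrow are those of \citet{AMP} and \citet{Meek}, as is the use of chordality to orient lines. Extensions, and their study by removing sinks, go back to \citet{DT}. The sets detected by our test densities in Appendix~\ref{app:model} are those recorded by the characteristic imset of \citet{SHL}. What we add is the observation that the five conditions, including strong protection, form an induction hypothesis that is preserved by a local check.

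\section{Model}
\label{sec:model}

We work in the setting of \citet{HB}. For $i\in[p]:=\{1,\dots,p\}$, the variable $X_i$ takes values in a $\sigma$-finite measure space $(\mathcal X_i,\mathcal A_i,\mu_i)$ that has two disjoint sets of positive measure. Densities are strictly positive probability densities with respect to the product measure, identified when they agree almost everywhere. Graphs have vertex set $[p]$ unless stated otherwise.

\subsection{Interventions: Basic Notions}

For a DAG $D$, let $\M(D)$ be the set of densities with $f(x)=\prod_i f(x_i\mid x_{\pa_D(i)})$. A \textbf{target} is a set $I\subseteq[p]$, and $D^{(I)}$ arises from $D$ by deleting all arrows with head in $I$. Throughout, $\I$ is a finite family of targets that is \textbf{conservative}: each vertex lies outside at least one target. The empty set need not be a target.

\begin{definition}[Interventional Markov equivalence]
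\label{def:equivalence}
The set $\M_\I(D)$ consists of the tuples $(f^{(I)})_{I\in\I}$ such that $f^{(I)}\in\M(D^{(I)})$ for all $I\in\I$ and
\begin{equation}
\label{eq:invariance}
f^{(I)}(x_i\mid x_{\pa_D(i)})=f^{(J)}(x_i\mid x_{\pa_D(i)})
\qquad\text{for all } I,J\in\I,\ i\notin I\cup J.
\end{equation}
We write $D_1\sim_\I D_2$ if $\M_\I(D_1)=\M_\I(D_2)$.
\end{definition}

A pair of vertices, or an edge joining them, is \textbf{cut} if some target contains exactly one of the two. Thus a pair is uncut precisely when its vertices lie in the same targets. We write $D_1\approx D_2$ if the DAGs $D_1$ and $D_2$ have the same skeleton, the same v-structures and the same direction on every cut edge.

\subsection{Protected Arrows: Two Lemmas}

\begin{definition}[Strong protection; \citealp{AMP,HB}]
\label{def:protection}
An arrow $a\to b$ of a graph $G$ is \textbf{strongly protected} if it is cut, or if $G$ contains one of the following:
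\begin{enumerate}[label=(\alph*),noitemsep]
\item $c\to a$, with $c$ and $b$ non-adjacent;
\item $c\to b$, with $c$ and $a$ non-adjacent;
\item $a\to c\to b$;
\item $a\lin c_1\to b$ and $a\lin c_2\to b$, with $c_1$ and $c_2$ non-adjacent.
\end{enumerate}
Otherwise we call the arrow \textbf{weak}.
\end{definition}

The first lemma describes parent sets along lines and weak arrows. A \textbf{flag} is an induced subgraph $a\to b\lin c$, and a \textbf{clique} is a set of vertices pairwise joined by \emph{lines}.

\begin{lemma}[Parent lemma]
\label{lem:parents}
Let $G$ be a chain graph.
\begin{enumerate}[label=(\roman*),noitemsep]
\item If $G$ has no flag, the two ends of any line have the same parents.
\item If $a\to b$ is weak, then $\pa_G(b)=\pa_G(a)\cup K$ for a clique $K$ containing $a$.
\end{enumerate}
\end{lemma}

An \textbf{extension} of a graph $G$ is a DAG obtained by directing the lines of $G$ without creating a new v-structure. In particular, a DAG is an extension of itself.

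\begin{lemma}[Reversal lemma]
\label{lem:reversal}
Let $D$ be an extension of $G$, and let $D'\approx D$. If $D'$ reverses an arrow of $G$, then it reverses a weak arrow of $G$.
\end{lemma}

\subsection{Interventional Markov Equivalence: The Criterion}

Applied to a DAG, the two lemmas reduce the relation $\approx$ to reversals of single arrows. This leads to Theorem~10 of \citet{HB}.

\begin{theorem}
\label{thm:criterion}
For DAGs $D_1$ and $D_2$, the following are equivalent:
\begin{enumerate}[label=(\roman*),noitemsep]
\item $D_1\sim_\I D_2$;
\item $\M(D_1^{(I)})=\M(D_2^{(I)})$ for every $I\in\I$;
\item $D_1^{(I)}$ and $D_2^{(I)}$ agree in skeleton and v-structures for every $I\in\I$;
\item $D_1\approx D_2$.
\end{enumerate}
\end{theorem}

\subsection{Discussion}

In place of agreement on cut edges, \citet{HB} require in (iv) that $D_1^{(I)}$ and $D_2^{(I)}$ have equal skeletons for all $I\in\I$. For DAGs with a common skeleton this is the same condition, since the survival of an edge in $D^{(I)}$ depends on its direction if and only if exactly one of its ends lies in $I$.

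Their proof of (iv)$\Rightarrow$(i) uses the identity $\prod_{i\in A}f(x_i\mid x_{\pa(i)})=f(x_A\mid x_{\pa(A)})$, where $\pa(A):=\bigcup_{i\in A}\pa(i)\setminus A$. This identity does not hold for every $A$: for $1\to2\to3$ and $A=\{1,3\}$ it would give $f(x_1)=f(x_1\mid x_2)$. The argument in Appendix~\ref{app:model} avoids it.

\section{Essential Graphs}
\label{sec:essential}

By Theorem~\ref{thm:criterion}, the relations $\sim_\I$ and $\approx$ coincide, so the rest of the argument is combinatorial.

\subsection{Definitions}

\begin{definition}[$\I$-essential graph]
The graph $\E(D)$ is the union of all DAGs $D'\sim_\I D$. That is, it has their common skeleton, an arrow $a\to b$ where all of them have this arrow, and a line on each remaining edge.
\end{definition}

It is convenient to have a name for the five conditions of \citet{HB}.

\begin{definition}[Admissible graph]
A graph $G$ is \textbf{admissible} if
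\begin{enumerate}[label=(E\arabic*),noitemsep,leftmargin=3.5em]
\item it is a chain graph;
\item its chain components induce chordal graphs;
\item it has no flag;
\item none of its lines is cut;
\item all of its arrows are strongly protected.
\end{enumerate}
\end{definition}

These conditions depend on $\I$ only through the set of cut pairs. We keep this set fixed and also apply the definition to graphs on subsets of $[p]$.

\subsection{Characterization by Admissibility}

\begin{proposition}
\label{prop:sufficiency}
An admissible graph $G$ on $[p]$ has an extension, and $G=\E(D)$ for each of its extensions $D$.
\end{proposition}

\begin{proposition}
\label{prop:existence}
Every DAG is an extension of an admissible graph.
\end{proposition}

Together, these give the main result, Theorem~18 of \citet{HB}. The choice $\I=\{\emptyset\}$ yields Theorem~4.1 of \citet{AMP}.

\begin{theorem}
\label{thm:main}
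Let $\I$ be a conservative family of targets. A graph $G$ on $[p]$ is the $\I$-essential graph of some DAG if and only if it satisfies (E1) to (E5). In that case, the DAGs $D$ with $\E(D)=G$ are exactly the extensions of $G$.
\end{theorem}

\subsection{Construction by Inserting Sinks}
\label{sec:construction}

The graph in Proposition~\ref{prop:existence} is built as follows. Let $v$ be a sink of $D$, let $P:=\pa_D(v)$, and suppose that $D-v$ is an extension of an admissible graph $H$. Look for a vertex $a$ and a clique $K$ of $H$ with
\begin{equation}
\label{eq:join}
a\in K,\qquad P=\pa_H(a)\cup K,\qquad \{a,v\}\text{ uncut}.
\end{equation}
If there is no such pair $(a,K)$, add $v$ to $H$ with arrows from all vertices of $P$. If there is one, add $v$ with arrows from $\pa_H(a)$ and lines to $K$.

In the first case, the new arrows are strongly protected by the parent lemma. In the second, each new arrow $c\to v$ is strongly protected for the same reason as the old arrow $c\to a$.

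\subsection{Example: Seven Vertices}

The running example of \citet{HB} has $\I=\{\emptyset,\{4\}\}$ and the following parent sets, listed in a topological ordering:
\[
\begin{array}{c|ccccccc}
v&2&1&3&5&4&6&7\\\hline
\pa_D(v)&\emptyset&\{2\}&\{2\}&\{1,2\}&\{3\}&\{2,3,5\}&\{3,4\}
\end{array}
\]
The vertices $1$, $3$ and $5$ join the component of $2$ along the cliques $\{2\}$, $\{2\}$ and $\{1,2\}$. Vertex $4$ keeps its arrow because $\{3,4\}$ is cut. Vertex $6$ keeps its arrows because $3$ and $5$ are non-adjacent. For vertex $7$, the only candidate is $a=4$ with $K=\{4\}$, and $\{4,7\}$ is cut. Hence the lines of $\E(D)$ are $1\lin2$, $2\lin3$, $1\lin5$ and $2\lin5$.

\section{Conclusion}

Strong protection plays two roles in the proof. Its presence prevents an arrow from being the first one reversed, which gives sufficiency. Its absence at a sink forces the parents of that sink to have the form \eqref{eq:join}, which gives necessity by induction. Once the equivalence criterion is known, interventions add almost no work: the induction only uses that lying in the same targets is an equivalence relation on vertices.

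\appendix

\section{Graphs}
\label{app:graphs}

\subsection{Definitions and Notation}

In a \textbf{graph}, two distinct vertices are either non-adjacent, or joined by a line $a\lin b$, or joined by one arrow $a\to b$ with \textbf{tail} $a$ and \textbf{head} $b$. The word ``non-adjacent'' always refers to distinct vertices. If $a\to b$, then $a$ is a \textbf{parent} of $b$ and $b$ is a \textbf{child} of $a$; the set of parents of $b$ is $\pa_G(b)$. The ends of a line are \textbf{neighbors}. The \textbf{skeleton} is obtained by turning all arrows into lines. A \textbf{v-structure} is an induced subgraph $a\to b\leftarrow c$.

A \textbf{directed cycle} is a cycle that contains an arrow and traverses all its arrows from tail to head. A \textbf{chain graph} is a graph without directed cycles. Equivalently, it has a \textbf{rank function}: an integer function $r$ with $r(a)=r(b)$ for all lines $a\lin b$ and $r(a)<r(b)$ for all arrows $a\to b$. Indeed, such a function excludes directed cycles. Conversely, in a chain graph one may take for $r(a)$ the number of vertices from which $a$ can be reached along lines and forward arrows, including $a$ itself. Note that the ranks of two adjacent vertices determine the edge between them.

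The \textbf{chain components} of a chain graph are the connected components formed by its lines. The rank is constant on each, so each induces an undirected graph. A \textbf{DAG} is a chain graph without lines. It has a \textbf{topological ordering}, in which tails precede heads. The last vertex of such an ordering is a \textbf{sink}, a vertex without children.

\subsection{Perfect Elimination Orderings}

An undirected graph is \textbf{chordal} if it has no chordless cycle of length at least four. A vertex is \textbf{simplicial} if its neighbors form a clique. In a \textbf{perfect elimination ordering}, the earlier neighbors of each vertex form a clique. We need one classical fact, which follows from \citet{Dirac}. A standard proof is included for completeness.

\begin{lemma}
\label{lem:chordal}
A chordal graph has a perfect elimination ordering beginning with any prescribed vertex $a$.
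\end{lemma}

\begin{proof}
We show that outside any clique $S$ other than the whole vertex set there is a simplicial vertex. The lemma follows by placing a simplicial vertex outside $\{a\}$ last, deleting it and repeating.

We use induction on the number of vertices. The claim is clear for complete graphs. Otherwise choose a vertex $u$ that is non-adjacent to some vertex, taking $u\in S$ if possible. In either case, all vertices of $S\setminus\{u\}$ are neighbors of $u$. Delete $u$ and its neighbors, and let $C$ be a connected component of what remains. Let $S'$ be the set of vertices outside $C$ with a neighbor in $C$; all of them are neighbors of $u$. If two of them were non-adjacent, a shortest path joining them through $C$ would form a chordless cycle of length at least four with $u$. So $S'$ is a clique. By induction, the subgraph induced on $C\cup S'$ has a simplicial vertex in $C$. This vertex has no further neighbors and lies outside $S$.
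\end{proof}

\section{Proofs}
\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:model}}
\label{app:model}

The letters (a) to (d) refer to Definition~\ref{def:protection}.

\begin{proof}[Proof of Lemma~\ref{lem:parents}]
Let $r$ be a rank function.

(i) If $c\to a\lin b$, then $c$ is adjacent to $b$ and $r(c)<r(b)$, so $c\to b$.

(ii) A parent $c$ of $a$ is adjacent to $b$ because (a) fails, and $r(c)<r(b)$ gives $c\to b$. Thus $\pa_G(a)\subseteq\pa_G(b)$. Put $K:=\pa_G(b)\setminus\pa_G(a)$, so that $a\in K$. Any other $c\in K$ is adjacent to $a$ because (b) fails. It is not a parent of $a$, and it is not a child of $a$ because (c) fails. Hence $c\lin a$. Two such vertices are adjacent because (d) fails, and they are joined by a line because their ranks are equal.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reversal}]
Fix a topological ordering of $D$. Among the arrows of $G$ reversed in $D'$, choose $a\to b$ with $b$ as early as possible and, subject to this, $a$ as late as possible. This arrow is uncut since $D'\approx D$. None of the four configurations can occur in $G$:
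\begin{enumerate}[label=(\alph*),noitemsep]
\item The arrow $c\to a$ has an earlier head and so is not reversed. Then $c\to a\leftarrow b$ is a v-structure of $D'$ but not of $D$.
\item The v-structure $a\to b\leftarrow c$ of $D$ is missing from $D'$.
\item Neither $a\to c$ (earlier head) nor $c\to b$ (same head, later tail) is reversed. Then $D'$ contains the cycle $a\to c\to b\to a$.
\item The v-structure $c_1\to b\leftarrow c_2$ of $D$ is present in $D'$. As $D'$ is acyclic and contains $b\to a$, it contains $c_1\to a\leftarrow c_2$. This is then a v-structure of $D$ and hence of $G$, although both edges are lines of $G$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
\emph{(iv) implies (i) and (ii).} We use induction on the number of edges on which $D_1$ and $D_2$ differ. If there is any, Lemma~\ref{lem:reversal} with $G=D=D_1$ gives a weak arrow $a\to b$ of $D_1$ that is reversed in $D_2$. A DAG has no lines, so Lemma~\ref{lem:parents}(ii) gives $\pa_{D_1}(b)=Q\cup\{a\}$, where $Q:=\pa_{D_1}(a)$.

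Let $D'$ arise from $D_1$ by reversing this arrow. It is acyclic, since a second directed path from $a$ to $b$ in $D_1$ would pass through $Q$ and close a cycle at $a$. In neither DAG does the edge lie in a v-structure, since all vertices of $Q$ are adjacent to both of its ends. The edge is uncut, so $D'\approx D_1\approx D_2$. By induction, it suffices to prove (i) and (ii) for the pair $D_1,D'$.

Each target contains both or neither of $a$ and $b$. If $I$ contains both, then $D_1^{(I)}=D'^{(I)}$. If $I$ contains neither, the factorizations for $D_1^{(I)}$ and $D'^{(I)}$ differ only at $a$ and $b$, and every density satisfies
\[
f(x_a\mid x_Q)\,f(x_b\mid x_a,x_Q)=f(x_a,x_b\mid x_Q)=f(x_b\mid x_Q)\,f(x_a\mid x_b,x_Q).
\]
This proves (ii). For either DAG, the conditions \eqref{eq:invariance} at $a$ and $b$ together say that $f^{(I)}(x_a,x_b\mid x_Q)$ is the same for all targets $I$ avoiding $a$ and $b$. The conditions at other vertices are unchanged, so (i) holds as well.

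\medskip
\emph{Each of (i) and (ii) implies (iii).} Fix a product density $g=\prod_i g_i$. For each $i$, choose a set $B_i$ with probability $q_i\in(0,1)$ under $g_i$, and put $\varphi_i:=\mathbf 1_{B_i}-q_i$. Then $\varphi_i$ has mean zero under $g_i$, and $0<|\varphi_i|<1$. For $S\subseteq[p]$ with $|S|\ge2$, define the density
\[
f_S:=g\,h_S,\qquad h_S(x):=1+\prod_{i\in S}\varphi_i(x_i).
\]
Its marginal on a set $A$ is $h_S\prod_{i\in A}g_i$ if $S\subseteq A$, and $\prod_{i\in A}g_i$ otherwise. Call $b\in S$ an \emph{apex} of $S$ in a DAG $D$ if $S\setminus\{b\}\subseteq\pa_D(b)$; there is at most one. By the formula for the marginals, $f_S(x_i\mid x_{\pa_D(i)})$ equals $g_ih_S$ if $i$ is the apex, and $g_i$ otherwise. Therefore
\begin{equation}
\label{eq:apex}
f_S\in\M(D)\iff S\text{ has an apex in }D.
\end{equation}

Suppose that $S$ has apex $b$ in $D_1^{(I)}$, so that $b\notin I$. For $J\in\I$, put $f^{(J)}:=f_S$ if $b\notin J$, and $f^{(J)}:=g$ otherwise. Then $f^{(J)}\in\M(D_1^{(J)})$ for all $J$. Moreover, \eqref{eq:invariance} holds for $D_1$: both sides equal $g_i$ for $i\ne b$, and $g_bh_S$ for $i=b$. So the tuple lies in $\M_\I(D_1)$, and either of (i) and (ii) gives $f_S=f^{(I)}\in\M(D_2^{(I)})$.

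By \eqref{eq:apex} and symmetry, the same sets have an apex in $D_1^{(I)}$ and in $D_2^{(I)}$. A pair has an apex if and only if it is an edge. A triple spanning exactly two edges has an apex if and only if it is a v-structure. This proves (iii).

\medskip
\emph{(iii) implies (iv).} We argue as \citet{HB} do. Given $b$, choose a target $I$ with $b\notin I$. Every arrow $a\to b$ of $D_1$ survives in $D_1^{(I)}$, so $a$ and $b$ are adjacent in $D_2$. By symmetry, the skeletons agree. A v-structure $a\to b\leftarrow c$ of $D_1$ also survives in $D_1^{(I)}$, so its arrows lie in $D_2$, where $a$ and $c$ are again non-adjacent. By symmetry, the v-structures agree. Finally, an edge with exactly one end in a target $J$ survives the intervention at $J$ if and only if it points out of $J$. Hence cut edges have the same direction in both DAGs.
\end{proof}

\subsection{Proofs for Section~\ref{sec:essential}}

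\begin{proof}[Proof of Proposition~\ref{prop:sufficiency}]
By (E2) and Lemma~\ref{lem:chordal}, we can choose a perfect elimination ordering of each chain component. Direct every line from its earlier to its later end. No directed cycle arises within a component, and none elsewhere by (E1). A new v-structure would come either from a flag, contrary to (E3), or from two non-adjacent earlier neighbors of a vertex, contrary to the choice of ordering. So we obtain an extension. Since an ordering may begin at either end of a given line, every line takes both directions among the extensions of $G$.

Now let $D$ be any extension. All extensions have the skeleton and the v-structures of $G$, and they agree on cut edges by (E4). By Theorem~\ref{thm:criterion} they are all equivalent to $D$, so every line of $G$ is a line of $\E(D)$. By (E5), Lemma~\ref{lem:reversal} and Theorem~\ref{thm:criterion}, no DAG equivalent to $D$ reverses an arrow of $G$. So every arrow of $G$ is an arrow of $\E(D)$.
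\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:existence}]
We prove the claim for DAGs on subsets of $[p]$ by induction on the number of vertices, starting from the graph with no vertices. Let $v$ be a sink of $D$ with parent set $P$, and let $D-v$ be an extension of the admissible graph $H$. Form $G$ as in Section~\ref{sec:construction}. Then $D$ arises from $G$ by directing lines, and $v$ has no children in $G$. Since $H$ is an induced subgraph of $G$, its arrows remain strongly protected.

\medskip
\emph{Case 1: no pair $(a,K)$ satisfies \eqref{eq:join}.} All new edges are arrows into $v$, so (E1) to (E4) are inherited from $H$, and $D$ is an extension of $G$. By Lemma~\ref{lem:parents}(ii), a weak arrow $a\to v$ would yield a pair satisfying \eqref{eq:join}. Hence (E5) holds.

\medskip
\emph{Case 2: $v$ is inserted using $(a,K)$.} In $G$, the vertex $v$ has the same parents as $a$, lies in the same targets as $a$, and has the neighbor set $K\ni a$. Together with Lemma~\ref{lem:parents}(i) for $H$, this shows that the ends of every line of $G$ have the same parents. In particular, each vertex of $K$ is adjacent to all other vertices of $P=\pa_H(a)\cup K$. So no v-structure of $D$ uses an arrow from $K$ to $v$, and $D$ is an extension of $G$. It remains to check the five conditions.
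\begin{enumerate}[label=(E\arabic*),itemsep=2pt,leftmargin=3.5em]
\item A rank function of $H$ extends to $G$ by $r(v):=r(a)$.
\item The neighbors of $v$ form a clique in a single chain component of $H$, so adding $v$ to that component creates no chordless cycle of length at least four.
\item In a flag, the ends of the line would have different parents.
\item The vertex $v$ and all vertices of $K$ lie in the same targets as $a$.
\item Let $u\to v$ be a new arrow. Then $u\to a$ is a strongly protected arrow of $H$. If it is cut, so is $u\to v$. If it is protected by (b), (c) or (d), all edges of the configuration at $a$ are arrows into $a$. We may then replace $a$ by $v$, which has the same parents. If it is protected by (a), there is an arrow $c\to u$ with $c$ non-adjacent to $a$. Then $c\notin\pa_H(a)\cup K=P$, so $c$ is non-adjacent to $v$, and (a) protects $u\to v$.\qedhere
\end{enumerate}
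\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:sufficiency}, an admissible graph has extensions and is the essential graph of each of them. Conversely, let $G=\E(D)$. By Proposition~\ref{prop:existence}, $D$ is an extension of an admissible graph $G'$, and Proposition~\ref{prop:sufficiency} gives $G'=\E(D)=G$. So $G$ is admissible and $D$ is one of its extensions.
\end{proof}

\end{document}
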